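\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\algnotext{EndFor}
\algnotext{EndIf}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\expect}{\mathsf{E}}
\newcommand{\var}{\mathsf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WeightMC}{\ensuremath{\mathsf{WeightMC}}}
\newcommand{\ApproxMC}{\ensuremath{\mathsf{ApproxMC}}}
\newcommand{\TightMC}{\ensuremath{\mathsf{TightMC}}}
\newcommand{\LearnMC}{\ensuremath{\mathsf{LearnMC}}}
\newcommand{\Rough}{\ensuremath{\mathsf{RoughCount}}}
\newcommand{\Cell}{\ensuremath{\mathsf{Cell}}}

\title{Weighted Model Counting for SAT with an Optimal Number of Solver Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a CNF formula on $n$ variables and a black box that assigns weights to
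assignments, a SAT solver can be used to approximate the total weight of the
satisfying assignments, provided their weights differ by a factor of at most
$r$. The algorithm \WeightMC{} of Chakraborty, Fremont, Meel, Seshia and Vardi
achieves tolerance $\eps$ and confidence $1-\delta$ with
$O(nr\eps^{-2}\log(1/\delta))$ solver calls, and later techniques reduce the
factor $n$ to $\log n$. We determine the optimal number of calls, including the
leading constant. As $\eps\to0$ it is
\[
\log_2 n+(1+o(1))\,\frac{(r+1)^2}{4r}\cdot\frac{z^2}{\eps^2},
\]
where $z$ is the two-sided Gaussian $\delta$-quantile. Our algorithm uses only
parity constraints and blocking clauses. The lower bound, which requires $n$ to
be at least logarithmic in the second term, holds for all algorithms that access
the formula by conjoining constraints to it and evaluate at most $2^{n/4}$
weights. The algorithm also adapts to the actual spread of the weights, so that
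$r$ enters its cost only through a term of order $1/\eps$. Finally, we show that
if the black box happens to have a small circuit, which need not be known, then
weighted counting takes time nearly linear in $r/\eps$ relative to the solver.
\end{abstract}

\section{Introduction}

Weighted model counting asks for the total weight of the satisfying assignments
of a Boolean formula. Probabilistic inference, network reliability and the
computation of partition functions all reduce to it. The exact problem is
$\#P$-hard~\cite{Val79}, and any multiplicative approximation decides
satisfiability. Approximate counters with guarantees therefore rely on a SAT
solver, and a standard measure of their cost is the number of times they call it.

Chakraborty, Fremont, Meel, Seshia and Vardi~\cite{CFMSV14} showed that an
ordinary solver suffices even when the weights come from a black box that the
solver cannot inspect. Their algorithm \WeightMC{} takes an upper bound $r$ on
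the \emph{tilt}, the largest ratio between the weights of two satisfying
assignments. Their Theorems~1 and~2 state that it approximates the weighted count
in time polynomial in $r$ and the usual parameters, and the proof gives
$O(nr\eps^{-2}\log(1/\delta))$ solver calls. Carrying over the search technique
of~\cite{CMV16} yields $O(r\eps^{-2}\log n\log(1/\delta))$, the best bound we
know of for this setting. This bound multiplies the cost of finding the scale of
the count by the cost of making it accurate. It also charges for $r$ in full when
the bound is loose, or when very few assignments have extreme weights. This
raises the question of how many calls the problem really requires.

Our main contribution answers this question up to a factor $1+o(1)$. We give an
algorithm, \TightMC, that for any fixed $\gamma>0$ makes
\begin{equation}\label{eq:main}
\log_2 n+(1+\gamma)\,\kappa\,\frac{z^2}{\eps^2}+O_\gamma\!\left(\frac{rz^2}{\eps}\right)
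\end{equation}
calls. Here $z^2=\Theta(\log(1/\delta))$, and $\kappa$ is the normalized second
moment of the weights, which the algorithm is not told and which never exceeds
$(r+1)^2/(4r)$. We prove that the sum of the first two terms is necessary, with
$1-\gamma$ in place of $1+\gamma$, and that the third is necessary up to a
constant factor. The sharp constant appears to be new even for unweighted
counting. We then show that the dependence on $\eps^{-2}$ can be avoided for
efficiently computable weights. If the black box has a circuit with an $s$-bit
description, a second algorithm, which sees neither the circuit nor $s$,
evaluates only about $r\sqrt s/\eps$ weights. This too is optimal, up to
logarithmic factors.

\section{Notation and Preliminaries}\label{sec:prelims}

Let $F$ be a CNF formula on $n$ variables, and let $R\subseteq\{0,1\}^n$ be its
set of satisfying assignments, or \emph{witnesses}. If an independent support of
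$F$ is known, witnesses can be identified with their projections onto it, and $n$
can be taken to be its size. A \emph{call} to the solver returns some witness of
the submitted formula, or reports that there is none. A weight function
$w:\{0,1\}^n\to(0,1]$ is available only through \emph{evaluations} at chosen
points. Except in Section~\ref{sec:succinct}, arithmetic on weights has unit cost.

For $Y\subseteq R$ put $\mu_j(Y)=\sum_{x\in Y}w(x)^j$ and $w(Y)=\mu_1(Y)$. We
write $N=|R|$, $W=w(R)$ and $\bar w=W/N$. The \emph{tilt} is
$\rho=w_{\max}/w_{\min}$, where the extremes are taken over $R$. We are given
$r\ge\rho$. Define the \emph{dispersion} $\kappa$ and the function $K$ by
\[
\kappa=\frac{N\mu_2(R)}{W^2},\qquad K(r)=\frac{(r+1)^2}{4r}.
\]
Averaging $(w-w_{\min})(w_{\max}-w)\ge0$ over $R$ gives
$\kappa\le (w_{\min}+w_{\max})/\bar w-w_{\min}w_{\max}/\bar w^2$. Maximizing over
$\bar w$ gives Kantorovich's inequality $\kappa\le K(\rho)$. Hence
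$1\le\kappa\le K(r)\le r\le4K(r)$.

Throughout, $\eps\in(0,1)$ and $\delta\in(0,1/2]$. A number $c$ is
\emph{accurate} if $W/(1+\eps)\le c\le(1+\eps)W$. An
\emph{$(\eps,\delta)$-counter} returns an accurate number with probability at
least $1-\delta$, whichever witnesses the solver chooses. Let
$\Psi(x)=\prob[|Z|>x]$ for a standard normal $Z$, and define $z>0$ by
$\Psi(z)=\delta$. Then $z^2\ge0.45$ and $z^2=\Theta(\log(1/\delta))$. Moreover
$z^2\sim2\ln(1/\delta)$ as $\delta\to0$.

A \emph{random cell at level $m\ge1$} is the set $\{x\in R:h(x)=0\}$, where
$h:\{0,1\}^n\to\{0,1\}^m$ is a uniformly random affine map over $\mathrm{GF}(2)$.
It is described by $m$ parity constraints. Each witness lies in it with
probability $2^{-m}$, and these events are $3$-wise independent~\cite{GSS06}. At
a level $m\le0$ the cell is $R$ itself.

\section{Related Work}

Counting by hashing goes back to Stockmeyer~\cite{Sto83}, who obtained high
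accuracy by placing many copies of $F$ in each call. The \ApproxMC{}
family~\cite{CMV13}, on which \WeightMC{} is based, uses one copy per call and
enumerates cells instead. Its second version~\cite{CMV16} makes
$O(\eps^{-2}\log n\log(1/\delta))$ calls. Yang and Meel~\cite{YM23} and Lei et
al.~\cite{LTPX25} improved the constants in this bound but kept its form.
Delannoy and Meel~\cite{DM22} proposed counting calls to an oracle that returns
witnesses, and exploited $3$-wise independence for sampling. Weighted counters
whose cost does not grow with the tilt, such as those of~\cite{EGSS13,CFMV15} and
the partitioned algorithm of~\cite{CFMSV14}, need the solver to reason about the
weights.

Chakraborty, Chakraborty, Kumar and Meel~\cite{CCKM23} proved that
$\Omega(\log n/\log\log n)$ calls are needed in the unweighted case. Their bound
holds even if the solver returns uniformly random witnesses, whereas ours uses a
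solver that returns the lexicographically first one. Unweighted counting with
arbitrary subset queries is also studied in group testing. There, upper bounds of
the additive form $O(\log n+\eps^{-2}\log(1/\delta))$ and a lower bound of
$\Omega(\eps^{-1}\log(1/\delta))$ are known~\cite{FJOPS16,BBH17}.

Several of our ingredients come from Monte Carlo estimation. For independent
samples, Dagum, Karp, Luby and Ross~\cite{DKLR00} used a pilot estimate of the
variance to obtain a bound shaped like the last two terms of~\eqref{eq:main}, and
proved it optimal up to a constant factor; see also~\cite{CEG95}.
Catoni~\cite{Cat12} obtained Gaussian constants by limiting the influence of
large samples. Those results do not apply directly here, since a solver does not
return independent samples and a constant-factor overhead per sample would
destroy the leading constant. Our random walk is of the kind used in noisy binary
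search~\cite{FRPU94}. Our main lower bound adapts the classical use of a least
favorable exponential family with a flat prior~\cite{vdV98} to adaptive calls.
Section~\ref{sec:succinct} combines Occam's razor~\cite{BEHW87} with learned
control variates~\cite{TW16,BCLY23}.

\section{Algorithm}\label{sec:algorithm}

\WeightMC{} takes a median over a few large cells and searches for a suitable
level for each of them. \TightMC{} searches once and then takes a mean over many
cells of constant expected size $\lambda$. Enumerating such a cell costs about
$\lambda+1$ calls, and its weight has relative variance at most $\kappa/\lambda$.
For a large constant $\lambda$, each call is therefore worth almost one
independent sample. The difficulty is that parity constraints give only weak tail
bounds for a single cell. We discard cells that are too large or too heavy.
Three-wise independence lets us set the weight threshold high enough that the
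bias is a small fraction of $\eps$, yet low enough that the mean has Gaussian
tails for every $\delta$.

The subroutine $\Cell(m,B)$ draws a fresh random cell $Y$ at level $m$ and
enumerates it with blocking clauses, stopping if it finds $B+1$ witnesses. It
returns $Y$ if $|Y|\le B$, and $\emptyset$ otherwise. It makes $\min(|Y|,B)+1$
calls, and its result does not depend on the solver's choices.

\subsection{TightMC Algorithm}

Algorithm~\ref{alg:tight} has a parameter $\gamma\in(0,1)$. The constants
$\eta>0$ and $C_\gamma$ depend only on $\gamma$ and are fixed in the analysis.
Line~\ref{l:rough} locates $\log_2N$ up to an additive constant, using
Algorithm~\ref{alg:rough}. Lines~\ref{l:pilot}--\ref{l:kappa} estimate $N$, $W$
and $\kappa$ from a few pilot cells. The remaining lines compute the final
estimate. The algorithm stops and returns $0$ if it meets an undefined expression
or is about to exceed the budget~\eqref{eq:budget} below.

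\begin{algorithm}[t]
\caption{$\TightMC(F,\eps,\delta,r)$}\label{alg:tight}
\begin{algorithmic}[1]
\If{$F$ is unsatisfiable} \Return $0$ \EndIf
\State $\eps\gets\min(\eps,\eta^6)$; \ $b\gets\lceil r/\eps\rceil$
\State $m_0\gets\Rough(F,\eta\delta)-4-\lceil\log_2b\rceil$ \label{l:rough}
\If{$m_0\le0$} \Return $w(\Cell(0,512b))$ \label{l:exact} \EndIf
\State Draw $\lceil4\ln(1/(\eta\delta))\rceil$ independent sets $Y\gets\Cell(m_0,1024b)$ \label{l:pilot}
\State For $j=0,1,2$, let $\hat\mu_j$ be the median of $2^{m_0}\mu_j(Y)$ over these sets
\State $\hat\kappa\gets\hat\mu_0\hat\mu_2/\hat\mu_1^2+r\eps/\eta^3$ \label{l:kappa}
\State $m\gets\lfloor\log_2(\eta\hat\mu_0)\rfloor$; \ $t\gets\lceil(1+\gamma/2)\,2^m\hat\kappa z^2/(\hat\mu_0\eps^2)\rceil$
\State $B\gets\lceil1/(\eta^2\eps)\rceil$; \ $\mathit{cap}\gets\eta\hat\kappa\hat\mu_1/(\eps\hat\mu_0)$
\For{$i=1,\dots,t$}
  \State $X_i\gets w(\Cell(m,B))$
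  \If{$X_i>\mathit{cap}$} $X_i\gets0$ \EndIf
\EndFor
\State \Return $2^m(X_1+\dots+X_t)/t$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Rough(F,\delta')$, for satisfiable $F$}\label{alg:rough}
\begin{algorithmic}[1]
\State Draw $n$ random parity constraints
\State By binary search, find the largest $m\in\{0,\dots,n\}$ such that $F$ and the first $m$ constraints are satisfiable \label{l:bin}
\State $d\gets\lceil\log_2(6/\delta')\rceil$
\For{$200d+1$ steps}
  \State Record $m$, and test with one call whether a fresh random cell at level $m$ is empty
  \State Decrease $m$ by $1$ if it is empty, and increase $m$ by $1$ otherwise
\EndFor
\State \Return the median of the recorded levels
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $F$, $w$, $r\ge\rho$, $\eps$ and $\delta$, with probability at least
$1-\delta$, \TightMC{} returns an accurate count after at most
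\[
\log_2n+(1+\gamma)\,\kappa z^2/\eps^2+C_\gamma\,rz^2/\eps
\]
calls.
\end{theorem}

\begin{theorem}\label{thm:worst}
On every run, \TightMC{} makes at most
\begin{equation}\label{eq:budget}
\log_2n+(1+\gamma)\,K(r)z^2/\eps^2+C_\gamma\,rz^2/\eps
\end{equation}
calls, and evaluates at most one weight per call. It runs in time polynomial in
$|F|$, $r$, $1/\eps$ and $\log(1/\delta)$ relative to the solver.
\end{theorem}

All proofs are in the appendix. The dispersion can be far smaller than $K(r)$.
The experiments of~\cite{CFMSV14} use product weights in which each of $k\ge15$
variables contributes a ratio $r^{1/k}$. If these variables are independent and
unbiased over $R$, then
$\kappa=(1+\tanh^2(\frac{\ln r}{2k}))^k\le e^{(\ln r)^2/(4k)}$. For $r=1000$ and
$k=15$ this is below $2.3$, while $K(r)>250$.

\subsection{Optimality of TightMC}

We use Stockmeyer's query model, with witnesses as in~\cite{CCKM23}. A
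\emph{query counter} is an $(\eps,\delta)$-counter for all instances on $n$
variables with tilt at most $r$ that learns about $F$ only as follows. In each
call it names a set $A\subseteq\{0,1\}^n$, and receives an element of $A\cap R$
or learns that there is none. This covers $F$ conjoined with constraints of any
kind and size. The counter may use unlimited time and may evaluate $w$ at up to
$2^{n/4}$ points, which need not be witnesses. Put
\[
T=K(r)z^2/\eps^2 .
\]
We assume $T\le2^{n/10}$. Some such condition is needed, since $2^n+1$ calls give
the exact count.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,1)$ there is $\eps_0>0$ such that the following holds
whenever $\eps\le\eps_0$, $\delta\le1/2$, $r\ge1$ and $T\le2^{n/10}$. Every query
counter makes at least $\log_2n+(1-\gamma)T$ calls in the worst case.
\end{theorem}

Since $r\le4K(r)$, the last term of~\eqref{eq:budget} is $O_\gamma(\eps T)$.
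Theorems~\ref{thm:upper}--\ref{thm:lower} thus show that the optimal worst-case
number of calls is
\[
\log_2n+(1+o(1))\,\frac{(r+1)^2}{4r}\cdot\frac{z^2}{\eps^2}
\qquad\text{as }\eps\to0,
\]
uniformly over all $n$, $r$ and $\delta\le1/2$ with $T\le2^{n/10}$.

The dependence of Theorem~\ref{thm:upper} on $\kappa$ is also sharp. Given
$\kappa_0\in[1,K(r)]$, choose $r_0\le r$ with $K(r_0)=\kappa_0$. Every instance of
tilt at most $r_0$ has dispersion at most $\kappa_0$, and by
Theorem~\ref{thm:lower} these instances already require
$\log_2n+(1-\gamma)\kappa_0z^2/\eps^2$ calls. The remaining term cannot be
avoided even when $\kappa=1$.

\begin{theorem}\label{thm:third}
Let $\eps$ be sufficiently small, $\delta\le1/16$, $r\ge2$ and $T\le2^{n/10}$.
Suppose that, whenever $w$ is constant, a query counter makes at most $Q$ calls
with probability at least $1-\delta$. Then $Q=\Omega(rz^2/\eps)$.
\end{theorem}

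\section{Succinct Weight Functions}\label{sec:succinct}

The weights used to prove Theorem~\ref{thm:lower} are random and have no short
description. A black box met in practice is a program, even if we cannot read it.
We show that the solver can exploit this fact, if we allow calls with several
copies of $F$ and measure cost by evaluations and running time.

In this section weights are binary fractions, running times may depend
polynomially on their length, and $r$ is an integer. We say that $w$ has
\emph{size} $s$ if it is computed by a Boolean circuit whose description, in a
standard encoding, has at most $s$ bits.

\LearnMC{} (Algorithm~\ref{alg:learn}) asks the solver for a small circuit $g$
that agrees with $w$ on some random witnesses. The sum of $g$ over $R$ can be
approximated without the black box. Only the mean of $w-g$ has to be sampled, and
its variance is small if $g$ rarely differs from $w$. A test on fresh witnesses
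checks this, so correctness does not depend on $w$ having a small circuit. In the
pseudocode, $C$ is a large absolute constant.

\begin{algorithm}[t]
\caption{$\LearnMC(F,\eps,\delta,r)$}\label{alg:learn}
\begin{algorithmic}[1]
\If{$F$ is unsatisfiable} \Return $0$ \EndIf
\State $\hat N\gets$ an estimate of $N$ with tolerance $\eps/(16r)$ and confidence $1-\delta/8$
\For{$i=1,2,\dots$}
  \State $\ell_i\gets\lceil\ln(40i^2/\delta)\rceil$; \ $s_i\gets4^i\ell_i$; \ $m_i\gets\lceil C2^i\ell_ir/\eps\rceil$
  \If{$m_i>rz^2/\eps^2$} \Return $\hat N\cdot{}$(mean weight of $\lceil Crz^2/\eps^2\rceil$ uniform witnesses) \label{l:fallback} \EndIf
  \State Draw $m_i$ uniform witnesses; \ $u\gets r\cdot{}$(their smallest weight)
  \State Find a circuit $g$ of size $s_i$ that agrees with $w$ on them; if there is none, go to the next $i$
  \State $g\gets\min(g,u)$; draw $m_i$ fresh uniform witnesses
  \If{$g\ne w$ on at most $10s_i$ of the fresh witnesses} \label{l:test}
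    \State $\hat G\gets$ an estimate of $\sum_{x\in R}g(x)$ with tolerance $\eps/(16r)$ and confidence $1-\delta/8$
    \State \Return $\hat G+\hat N\cdot{}$(mean of $w-g$ over the fresh witnesses)
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
\LearnMC{} is an $(\eps,\delta)$-counter for every $w$ of tilt at most $r$. It
runs in polynomial time relative to the solver and makes $O(rz^2/\eps^2)$
evaluations. If $w$ has size $s$, then with probability at least $1-\delta$ it
makes only
\[
O\!\left(\frac r\eps\bigl(\sqrt{sL}+L\bigr)\right),\qquad L=\log(1/\delta)+\log\log(s+3),
\]
evaluations and runs in time
$(r/\eps)\cdot\mathrm{poly}(|F|,s,\log(r/(\eps\delta)))$.
\end{theorem}

The next bound places no restriction on how the algorithm uses $F$ or the solver.

\begin{theorem}\label{thm:learnlower}
Let $r\ge2$, $\delta\le1/16$, $\ell=\ln(1/\delta)$ and $2^n\ge r\ell/\eps^2$. Let
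$b$ be a power of two with $1024\,\ell\le b\le\ell/(64\eps^2)$. For some
$s=b\cdot\mathrm{polylog}(nr\ell/\eps)$, every $(\eps,\delta)$-counter for weight
functions of size $s$ and tilt at most $r$ makes $\Omega(r\sqrt{b\ell}/\eps)$
evaluations in the worst case, even if $F$ is a tautology.
\end{theorem}

\section{Conclusion}

We determined the number of solver calls needed for weighted model counting with
black-box weights, up to a factor $1+o(1)$ on the term that depends on the
tolerance. Parity constraints and blocking clauses attain the optimum, and the
leading term depends on the dispersion of the weights rather than on the tilt
bound. For black boxes with small circuits, the dependence on $1/\eps$ drops from
quadratic to nearly linear. These results are asymptotic: we have not optimized
$C_\gamma$ or implemented the algorithms. Finding constants that make \TightMC{}
competitive at moderate tolerances is a natural next step.

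\appendix
\section*{APPENDIX}

Let $Y$ be a random cell at level $m\ge1$, and put $p=2^{-m}$. Pairwise and
$3$-wise independence give
\begin{gather}
\expect[\mu_j(Y)]=p\mu_j(R),\qquad \var[\mu_j(Y)]\le p\mu_{2j}(R),\label{eq:second}\\
\expect[w(Y)^3]\le p\mu_3(R)+3p^2\mu_2(R)W+p^3W^3.\label{eq:third}
\end{gather}
In particular, by Markov's and Chebyshev's inequalities,
\begin{equation}\label{eq:empty}
\prob[Y\ne\emptyset]\le N2^{-m},\qquad\prob[Y=\emptyset]\le2^m/N .
\end{equation}

We use two classical facts about a sum $S$ of independent centered variables,
each at most $M$ in absolute value, with $\var[S]=v$. Bernstein's inequality
states that $\prob[|S|>x]\le2\exp(-x^2/(2v+2Mx/3))$. The Berry--Esseen theorem
implies that $\prob[|S|>x]=\Psi(x/\sqrt v)+O(M/\sqrt v)$. Together they give a
tail bound that is sharp for all $\delta$ at once.

\begin{lemma}\label{lem:tail}
For every $\gamma\in(0,1)$ there is $\beta>0$ such that, for all $\delta\le1/2$
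and $\sigma>0$, if $v\le\sigma^2$ and $M\le\beta\sigma/z$ then
$\prob[|S|>(1+\gamma)z\sigma]\le(1-\beta)\delta$.
\end{lemma}
\begin{proof}
Take $\beta\le\min(\gamma,1/2)$. Bernstein's inequality bounds the probability by
$2e^{-(1+\gamma)z^2/2}$. Since $\delta\sim\sqrt{2/\pi}\,e^{-z^2/2}/z$, this is at
most $\delta/2$ when $\delta$ is below some $\delta_0(\gamma)$.

Now let $\delta\in[\delta_0,1/2]$. If $v\le\delta_0\sigma^2/5$, Chebyshev's
inequality gives the bound $\delta_0/(5z^2)\le\delta/2$. Otherwise the
Berry--Esseen theorem gives the bound $\Psi((1+\gamma)z)+O_\gamma(\beta)$. Here
$z$ ranges over a compact set of positive numbers, on which
$\Psi(z)-\Psi((1+\gamma)z)$ has a positive minimum. A sufficiently small $\beta$
therefore works.
\end{proof}

\section{Analysis of TightMC}

\begin{lemma}\label{lem:rough}
$\Rough(F,\delta')$ makes $\log_2n+O(\log(2/\delta'))$ calls. With probability at
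least $1-\delta'$, its output differs from $\nu=\log_2N$ by less than $4$. Only
pairwise independence of the hash functions is needed.
\end{lemma}
\begin{proof}
The prefixes define nested cells, so line~\ref{l:bin} takes
$\lceil\log_2(n+1)\rceil$ calls. By~\eqref{eq:empty}, the level it finds exceeds
$\nu+d$ with probability at most $2^{-d}$, and is below $\nu-d$ with probability
at most $2^{1-d}$. So the walk starts within distance $d$ of $\nu$, except with
probability $\delta'/2$.

Call a step \emph{wrong} if it starts at distance at least $3$ from $\nu$ and
moves away from $\nu$. By~\eqref{eq:empty}, each step is wrong with probability at
most $1/8$, given the past. Among the $k=200d+1$ steps, at most $k/5$ are
therefore wrong, except with probability $e^{-2k(3/40)^2}\le\delta'/2$.

Call a step \emph{far} if it starts at distance at least $4$ from $\nu$. A far
step that moves outward is wrong. A far step that moves inward crosses an edge
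$\{a,a+1\}$ with both ends at distance at least $3$, and every outward crossing of
such an edge is wrong. The inward crossings of an edge exceed its outward
crossings only if the edge lies between $\nu$ and the starting level, and then
only by one. There are at most $d$ such edges. Hence at most $2k/5+d<k/2$ steps
are far, and the median recorded level is at distance less than $4$ from $\nu$.
\end{proof}

In the rest of this section, $\eta$ is sufficiently small in terms of $\gamma$,
the value of $\eps$ is at most $\eta^6$, and $O(\cdot)$ hides only absolute
constants. We ignore the budget until the final proof. Scaling $w$ scales the
output by the same factor, so we normalize $\bar w=1$. Then $w\le r$ on $R$, and
\[
W=N,\qquad\mu_2(R)=\kappa N,\qquad\mu_3(R)\le r\kappa N,\qquad\mu_4(R)\le r^2\kappa N.
\]
Put $\kappa_*=\kappa+r\eps/\eta^3$.

\begin{lemma}\label{lem:pilot}
Let $F$ be satisfiable. With probability at least $1-2\eta\delta$, either
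line~\ref{l:exact} returns $W$, or the algorithm passes that line, $N>b$, and
\[
\hat\mu_0=(1+O(\eta))N,\qquad\hat\mu_1=(1+O(\eta))N,\qquad\hat\kappa=(1+O(\eta))\kappa_*.
\]
Lines up to~\ref{l:kappa} make $\log_2n+O_\gamma(rz^2/\eps)$ calls.
\end{lemma}
\begin{proof}
The number of calls follows from Lemma~\ref{lem:rough} and the limits passed to
\Cell. Except with probability $\eta\delta$, Lemma~\ref{lem:rough} gives
$b<N2^{-m_0}<512b$. If $m_0\le0$, then $N<512b$ and line~\ref{l:exact} is exact.

Otherwise $N>b$ and $2^{m_0}\le\eps N/r$. Let $Y$ be a random cell at level $m_0$.
By~\eqref{eq:second}, $2^{m_0}\mu_j(Y)$ has mean $\mu_j(R)$. Its variance is at
most $\eps N^2$ for $j=0,1$, and at most $r\eps\kappa N^2$ for $j=2$. With
probability at least $22/25$, all three variables are within five standard
deviations of their means. In that case $|Y|\le1024b$, so \Cell{} returns $Y$.
By Hoeffding's inequality this happens for more than half of the pilot cells,
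except with probability $\eta\delta$. Then $\hat\mu_0$ and $\hat\mu_1$ are within
$5\sqrt\eps N$ of $N$, and $\hat\mu_2$ is within $5\sqrt{r\eps\kappa}\,N$ of
$\kappa N$. Finally $\sqrt\eps\le\eta^3$, and
$\sqrt{r\eps\kappa}\le\eta^{3/2}\kappa_*/2$ by the inequality of arithmetic and
geometric means.
\end{proof}

Condition on the second outcome of Lemma~\ref{lem:pilot}, and put
$\lambda=N2^{-m}$. Since $N>\eta^{-6}$, we have $m\ge1$. The choices of $m$, $t$
and $\mathit{cap}$ give
\begin{equation}\label{eq:params}
\frac1{2\eta}\le\lambda\le\frac3\eta,\qquad
t\lambda=(1+O(\eta))\Bigl(1+\frac\gamma2\Bigr)\frac{\kappa_*z^2}{\eps^2},\qquad
\mathit{cap}=(1+O(\eta))\frac{\eta\kappa_*}\eps .
\end{equation}
The $X_i$ are now independent copies of a variable $X\in[0,\mathit{cap}]$.

\begin{lemma}\label{lem:cell}
$\expect[X]=(1+O(\eta\eps))\lambda$ and $\var[X]\le(1+O(\eta))\lambda\kappa_*$.
\end{lemma}
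\begin{proof}
Let $Y$ be the whole cell and $V=w(Y)$, so that $\expect[V]=\lambda$. We have
$X=V$ unless $|Y|>B$ or $V>\mathit{cap}$, and in those cases $X=0$.

Given $x\in Y$, the expected number of other witnesses in $Y$ is at most
$\lambda$. By Markov's inequality,
\[
\expect\bigl[V\mathbf 1_{|Y|>B}\bigr]
=\sum_{x\in R}2^{-m}w(x)\,\prob\bigl[|Y|>B\bigm|x\in Y\bigr]
\le\frac{\lambda^2}B\le3\eta\eps\lambda .
\]
By~\eqref{eq:third} and~\eqref{eq:params},
\[
\expect\bigl[V\mathbf 1_{V>\mathit{cap}}\bigr]\le\frac{\expect[V^3]}{\mathit{cap}^2}
\le\lambda\,\frac{r\kappa+3\lambda\kappa+\lambda^2}{\mathit{cap}^2}
=\lambda\cdot O\!\left(\frac{r\eps^2}{\eta^2\kappa_*}+\frac{\eps^2}{\eta^4}\right)
=O(\eta\eps\lambda),
\]
where the last step uses $\kappa_*\ge r\eps/\eta^3$ and $\eps\le\eta^6$. This
proves the first claim. For the second, \eqref{eq:second} gives
\[
\var[X]\le\expect[V^2]-\expect[X]^2\le\lambda\kappa+\lambda^2-(1-O(\eta\eps))\lambda^2
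=\lambda(\kappa+O(\eps)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:upper} and~\ref{thm:worst}]
Keep the conditioning above, and let $S=\sum_i(X_i-\expect[X])$. By
Lemma~\ref{lem:cell} and~\eqref{eq:params}, $\var[S]\le\sigma^2$ for some
\[
\sigma=(1+O(\eta))\sqrt{1+\gamma/2}\;\kappa_*z/\eps .
\]
Each summand is at most $\mathit{cap}=O(\eta\sigma/z)$ in absolute value. The
output is accurate if $|\sum_iX_i-t\lambda|\le t\lambda\eps/(1+\eps)$. By
Lemma~\ref{lem:cell}, this holds whenever $|S|$ is at most
\[
(1-O(\eta))\,t\lambda\eps=(1+O(\eta))\sqrt{1+\gamma/2}\;z\sigma\ge(1+\gamma/5)z\sigma .
\]
Let $\beta$ be given by Lemma~\ref{lem:tail} for $\gamma/5$. For small $\eta$ that
lemma applies, and the output is inaccurate with probability at most
$(1-\beta)\delta$.

The numbers of calls in the $t$ iterations are independent, are at most $B+1$,
and have mean at most $\lambda+1=(1+O(\eta))\lambda$. By Bernstein's inequality,
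except with probability $\eta\delta$ their sum is at most
\[
(1+O(\eta))\,t\lambda+O\!\left(\frac B\eta\log\frac1{\eta\delta}\right)
\le(1+\gamma)\frac{\kappa z^2}{\eps^2}+O_\gamma\!\left(\frac{rz^2}\eps\right).
\]
Adding the calls and the failure probability from Lemma~\ref{lem:pilot}, we get
the bound of Theorem~\ref{thm:upper} for a suitable $C_\gamma$. The total failure
probability is at most $(1-\beta+3\eta)\delta\le\delta$. If the input tolerance
exceeded $\eta^6$ and was reduced, the number of calls is
$\log_2n+O_\gamma(rz^2)$, which satisfies the bound for the original tolerance as
well.

Since $\kappa\le K(r)$, these successful runs do not exceed the budget, which
proves Theorem~\ref{thm:upper}. The budget enforces the bound of
Theorem~\ref{thm:worst}. Weights are evaluated only at witnesses returned by the
solver, and the work between calls is polynomial. Replacing $z$ in the algorithm
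by a rational number within a factor $1+\eta$ of it does not affect
\eqref{eq:params}.
\end{proof}

\section{Analysis of the Lower Bounds}

Both proofs in this section use the solver that returns the lexicographically
first element of $A\cap R$. We begin with a bound on how concentrated a density
can be.

\begin{lemma}\label{lem:posterior}
Let $\Delta,y>0$ and $H>1$. Suppose a random variable $\theta$ has a density $f$
that is positive and smooth on $[c-H\Delta,c+H\Delta]$, and that
$(\ln f)''\ge-y^2/\Delta^2$ there. Then
\[
\prob[|\theta-c|>\Delta]\ge\frac{\Psi(y)-\Psi(Hy)}{1-\Psi(y)}\;\prob[|\theta-c|\le\Delta].
\]
\end{lemma}
\begin{proof}
Put $\phi(u)=e^{-y^2u^2/(2\Delta^2)}$. The function $f(c+u)/\phi(u)$ is
log-convex, hence convex, on $[-H\Delta,H\Delta]$. So
$q(u)=(f(c+u)+f(c-u))/\phi(u)$ is even and convex, and is therefore nondecreasing
on $[0,H\Delta]$. Consequently
\[
\prob[|\theta-c|>\Delta]\ge q(\Delta)\int_\Delta^{H\Delta}\phi,\qquad
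\prob[|\theta-c|\le\Delta]\le q(\Delta)\int_0^\Delta\phi .
\]
The ratio of the two integrals is the stated fraction.
\end{proof}

We now describe the hard distribution for Theorem~\ref{thm:lower}. It hides both
the scale of the count and its precise value, in such a way that calls spent on
finding the scale return almost no witnesses that matter for the value. We fix
$\gamma$ and write $o(1)$ for quantities that tend to $0$ with $\eps$, uniformly
in all other parameters. Note that $T\ge0.45/\eps^2$, so $T$ and $n$ tend to
infinity.

Put $p=2^{-n/4}$. A \emph{mark} $v$ with law $P_0$ is $0$ with probability $1-p$.
Otherwise it is $1$ with probability $1/(r+1)$ and $1/r$ with probability
$r/(r+1)$. Its first two moments are $pa_1$ and $pa_2$, where
\[
a_1=\frac2{r+1},\qquad a_2=\frac1r,\qquad\frac{a_2}{a_1^2}=K(r),\qquad1\le\frac{a_1}{a_2}\le2 .
\]
For $|\theta|\le\sqrt\eps$, let $P_\theta(v)=e^{\theta v-\Lambda(\theta)}P_0(v)$,
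where $\Lambda(\theta)$ normalizes. Every probability changes by a factor
$1+o(1)$. Since $\Lambda'$ and $\Lambda''$ are the mean and variance of
$P_\theta$, and $p=o(1)$,
\begin{equation}\label{eq:family}
P_\theta(v>0)=(1+o(1))p,\qquad\Lambda'(\theta)=(1+o(1))pa_1,\qquad
\Lambda''(\theta)=(1+o(1))pa_2 .
\end{equation}

Let $D=\lceil\eps^{-2}\rceil$ and $J=\lfloor n/(4\log_2D)\rfloor$. The condition
$T\le2^{n/10}$ implies $J\ge1$, so $J\ge n/(8\log_2D)$. In lexicographic order,
take consecutive blocks of assignments of sizes $U_i=\lceil2^{n/2}\rceil D^i$ for
$i=1,\dots,J$. They fit, since their total size is at most $4\cdot2^{3n/4}$.
Choose $\theta_1,\dots,\theta_J$ independently and uniformly from
$[-\sqrt\eps,\sqrt\eps]$. Give each assignment $x$ in block $i$ an independent
mark $v(x)$ with law $P_{\theta_i}$, and give mark $0$ to assignments outside the
blocks. Put $w(x)=v(x)$ if $v(x)>0$, and $w(x)=1$ otherwise.

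Finally, choose $j\in\{1,\dots,J\}$ uniformly and independently, and let $R$
consist of the assignments with positive marks in blocks $1,\dots,j$. The tilt is
at most $r$, and $w$ does not depend on $j$. Write $\theta=\theta_j$.

\begin{lemma}\label{lem:conc}
Except with probability $o(1)\cdot\delta$, we have
$W=(1+O(\eps^2))\,U_j\Lambda'(\theta)$.
\end{lemma}
\begin{proof}
Given $j$ and all the $\theta_i$, the count $W$ is a sum of independent variables
in $[0,1]$. By~\eqref{eq:family} and the choice of $D$, its mean is
$(1+O(\eps^2))U_j\Lambda'(\theta)$. Using $U_j\ge2^{n/2}/\eps^2$ and
$a_1\ge1/(4K(r))$, we get $\eps^4\expect[W]\ge z^22^{n/4}/(5T)\ge z^2T^{3/2}/5$.
By Chernoff's bound, the relative deviation exceeds $\eps^2$ with probability at
most $2e^{-z^2T^{3/2}/15}$. This is $o(1)\cdot\delta$ because
$\log(1/\delta)=O(z^2)$.
\end{proof}

Suppose from now on that a query counter always makes fewer than
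$\log_2n+(1-\gamma)T$ calls. A call is a \emph{hit} if it returns a witness in
block $j$.

\begin{lemma}\label{lem:hits}
With probability $1-o(1)$ there are at most $(1-\gamma/2)T$ hits.
\end{lemma}
\begin{proof}
Fix the marks and the counter's coins, and let only $j$ vary. A call $A$ then has
at most two possible answers: the first positively marked element of $A$, or
``none''. The first $d$ calls thus form a binary tree with fewer than $2^d$ call
nodes, and each node is a hit for at most one value of $j$. So a hit occurs among
the first $d$ calls with probability at most $(2^d-1)/J$. For
$d=\max(0,\lfloor\log_2(\eps J)\rfloor)$ this is at most $\eps$. Since
$d\ge\log_2n-O(\log(1/\eps))$, at most
$(1-\gamma)T+O(\log(1/\eps))\le(1-\gamma/2)T$ further calls are made.
\end{proof}

Consider an observer who knows $j$, the coins and all marks outside block $j$.
This information is independent of $\theta$. The observer simulates the counter
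and reveals marks in block $j$ only as needed. For an evaluation in block $j$, it
reveals the mark at that point. For a call $A$ with no witness in an earlier
block, it goes through the elements of $A$ in block $j$ in order, revealing their
marks, until it meets a positive one. Given $\theta$ and the past, each newly
revealed mark has law $P_\theta$. Let $\tau$ denote everything the observer has
seen at the end, and let $M$ be the number of marks it has revealed.

\begin{lemma}\label{lem:probes}
With probability $1-o(1)$, we have $M\le(1-\gamma/4)T/p$.
\end{lemma}
\begin{proof}
Given $\theta$, the marks revealed during calls form an initial segment of an
i.i.d.\ sequence, and each positive one ends a hit. By~\eqref{eq:family} and
Chebyshev's inequality, with probability $1-o(1)$ the first
$\lfloor(1-\gamma/3)T/p\rfloor$ terms of that sequence include more than
$(1-\gamma/2)T$ positive marks. By Lemma~\ref{lem:hits}, calls therefore reveal at
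most $(1-\gamma/3)T/p$ marks with probability $1-o(1)$. Evaluations reveal at most
$2^{n/4}=1/p$ more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The counter's output $\hat W$ is a function of $\tau$. Let
$c\in[-\sqrt\eps,\sqrt\eps]$ be the point at which the increasing function
$U_j\Lambda'$ is closest to $\hat W$. Then $U_j\Lambda'(c)$ lies between
$U_j\Lambda'(\theta)$ and $\hat W$. If $\hat W$ is accurate and the conclusion of
Lemma~\ref{lem:conc} holds, it follows that
$|\ln\Lambda'(c)-\ln\Lambda'(\theta)|\le\eps+O(\eps^2)$. By~\eqref{eq:family},
$(\ln\Lambda')'=(1+o(1))a_2/a_1$. Hence, for a deterministic
$\Delta=(1+o(1))\eps a_1/a_2$,
\begin{equation}\label{eq:err}
\prob[|\theta-c|>\Delta]\le(1+o(1))\delta .
\end{equation}

Put $H=\eps^{-1/4}$ and $y=(1-\gamma/10)z$. Call $\tau$ \emph{good} if
$M\le(1-\gamma/4)T/p$ and $|c|\le\sqrt\eps-H\Delta$. The event
$|\theta|>\sqrt\eps-(H+1)\Delta$ has probability $O(\eps^{1/4})$. Together with
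\eqref{eq:err} and Lemma~\ref{lem:probes}, this gives
\begin{equation}\label{eq:good}
\prob[\tau\text{ is good and }|\theta-c|\le\Delta]\ge1-\delta-o(1).
\end{equation}

Given $\tau$, the density $f$ of $\theta$ on $[-\sqrt\eps,\sqrt\eps]$ is
proportional to $e^{\theta\Sigma-M\Lambda(\theta)}$, where $\Sigma$ is the sum of
the revealed marks. Note that $\Delta^2Ta_2=(1+o(1))\eps^2T/K(r)=(1+o(1))z^2$. So
for good $\tau$,
\[
-(\ln f)''=M\Lambda''\le(1+o(1))(1-\gamma/4)\,Ta_2\le y^2/\Delta^2 .
\]
Apply Lemma~\ref{lem:posterior} to each good $\tau$ and average.
By~\eqref{eq:err} and~\eqref{eq:good},
\[
(1+o(1))\delta\ge\frac{\Psi(y)-\Psi(Hy)}{1-\Psi(y)}\,(1-\delta-o(1)).
\]
Since $1-\Psi(y)\le1-\delta$ and $\delta\le1/2$, we conclude that
$\Psi(y)-\Psi(Hy)\le(1+o(1))\delta$.

On the other hand,
$e^{x^2/2}\Psi(x)=\sqrt{2/\pi}\int_0^\infty e^{-xu-u^2/2}\,du$ decreases in $x$.
Therefore
\[
\Psi(y)\ge\delta e^{(z^2-y^2)/2}\ge(1+\gamma/50)\delta,\qquad
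\Psi(Hy)\le\delta e^{-(H^2y^2-z^2)/2}=o(1)\cdot\delta .
\]
For small $\eps$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
Put each assignment in $R$ independently with probability $2^{-n/2}$. Let
$w_0\equiv1/r$. Obtain $w_1$ from $w_0$ by raising the weight of each witness to
$1$, independently with probability $\alpha=10\eps/r$. The expected counts have
ratio $1+\alpha(r-1)\ge1+5\eps$. Both are at least $2^{n/2}/r$, and
$\eps^22^{n/2}/r\ge z^2T^4/4$. By Chernoff's bound, both counts are within a
factor $1\pm\eps/2$ of their means, except with probability $\delta$. In that
case $w_1(R)>(1+\eps)^2w_0(R)$, so no number is accurate for both.

Run the counter on $w_0$, revealing membership in $R$ only as needed. Every
witness revealed during a call is returned by that call. An evaluation at an
unrevealed point finds a witness with probability $2^{-n/2}$. Thus, with
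probability at least $1-2\delta-2^{-n/4}\ge3/4$, the run is accurate, makes at
most $Q$ calls, and evaluates no witnesses other than those returned by the
solver. Given $R$ and such a run, with probability at least $(1-\alpha)^Q$ none of
the returned witnesses is raised, and the run on $w_1$ with the same coins is
identical. Hence $\frac34(1-\alpha)^Q\le2\delta$, which gives
$Q\ge\ln(3/(8\delta))/(2\alpha)=\Omega(rz^2/\eps)$.
\end{proof}

\section{Analysis of LearnMC}

We use the theorem of Bellare, Goldreich and Petrank~\cite{BGP00}. It provides a
randomized polynomial-time algorithm with an NP oracle that, given a satisfiable
formula, succeeds with probability bounded below by a positive constant, and on
success outputs an exactly uniform witness. In stage $i$ we allow
$O(\ell_i+\log m_i)$ attempts per witness, so that all draws succeed except with
probability $e^{-\ell_i}$. Line~\ref{l:fallback} is treated in the same way, with
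failure probability $\delta/8$. If a draw fails, the algorithm returns $0$. The
estimates $\hat N$ and $\hat G$ are computed by Stockmeyer's product
construction~\cite{Sto83}, in the following form.

\begin{lemma}\label{lem:white}
Let $g$ be a circuit of size $s$ whose outputs are nonnegative binary fractions.
Then $\sum_{x\in R}g(x)$ can be estimated with tolerance $\eps'$ and confidence
$1-\delta'$ in time $\mathrm{poly}(|F|,s,\log(1/(\eps'\delta')))/\eps'$ relative
to the solver.
\end{lemma}
\begin{proof}
If $g$ has $q$ binary places, then $2^q\sum_{x\in R}g(x)$ is the number $N'$ of
pairs $(x,y)$ with $x\in R$ and $y$ an integer in $[0,2^qg(x))$. One call decides
whether $N'=0$. If not, apply \Rough{} to the conjunction of
$k=\lceil7/\eps'\rceil$ disjoint copies of this condition, hashing the $k$ pairs.
By Lemma~\ref{lem:rough} we learn $(N')^k$ within a factor $16$, and so $N'$
within a factor $16^{1/k}\le1+\eps'$.

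For the hash functions use affine maps with random Toeplitz matrices, which are
pairwise independent~\cite{MNT93}. Such a map is computed by a polynomial
multiplication over $\mathrm{GF}(2)$. It therefore has an explicit circuit whose
size is linear, up to logarithmic factors, in the number of inputs and
outputs~\cite{Sch77}. Each of the logarithmically many calls can thus be written
down in the stated time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
\emph{Accuracy.} Consider stage $i$. We always have $u\ge w_{\max}$, so replacing
$g$ by $\min(g,u)$ creates no new disagreement with $w$ on $R$. By Markov's
inequality, $u\le2r\bar w$ except with probability $2^{-m_i}\le e^{-\ell_i}$.

Fix $g$, and let $\xi$ be the fraction of witnesses on which it differs from $w$.
If $\xi m_i>20s_i$, Chernoff's bound shows that the test in line~\ref{l:test}
passes with probability at most $e^{-20s_i/8}\le e^{-\ell_i}$. Suppose instead
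that $\xi m_i\le20s_i$. On a uniform witness, $w-g$ lies in $[-u,u]$ and has
variance at most $\xi u^2$. By Bernstein's inequality, except with probability
$e^{-\ell_i}$, its mean over the fresh witnesses differs from its mean over $R$ by
\[
O\!\left(\frac{u(\sqrt{s_i\ell_i}+\ell_i)}{m_i}\right)
=O\!\left(\frac{u\eps}{Cr}\right)\le\frac{\eps\bar w}4 .
\]

Suppose none of these exceptional events occurs and the test passes. We have
$\sum_{x\in R}g(x)\le2rW$, and the sample mean of $w-g$ is at most $2r\bar w$ in
absolute value. The errors in $\hat G$ and $\hat N$ thus contribute at most
$\eps W/8$ each, and the sampling error contributes at most $\eps W/4$. The output
is within $\eps W/2$ of $W$, so it is accurate.

In line~\ref{l:fallback}, the weights are at most $r\bar w$. By Chernoff's bound
their sample mean is within a factor $1\pm\eps/4$ of $\bar w$, except with
probability $\delta/8$, and the output is again accurate.

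\emph{Cost.} The $m_i$ grow geometrically, so line~\ref{l:fallback} limits the
number of evaluations to $O(rz^2/\eps^2)$. It also ensures $2^i=O(1/\eps)$ in
every stage that draws samples. The circuit $g$ is found by one call of size
$m_i\cdot\mathrm{poly}(s_i,n)$. Hence the running time is polynomial.

Now let $w$ have size $s$, and let $i$ be the first index with $s_i\ge s$. If
stage $i$ gets past line~\ref{l:fallback}, a consistent circuit exists. There are
at most $2^{s_i+1}$ candidates. One that differs from $w$ on more than a fraction
$3s_i/m_i$ of $R$ is consistent with probability at most $e^{-3s_i}$. So, except
with probability $e^{-\ell_i}$, the circuit found has $\xi m_i\le3s_i$. By
Chernoff's bound it then passes the test, except with probability $e^{-\ell_i}$.

The algorithm therefore stops by stage $i$. It makes $O(m_i)$ evaluations, and
this remains true if it stops in line~\ref{l:fallback}, since then
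$rz^2/\eps^2<m_i$. Minimality of $i$ gives $i=O(\log(s+3))$, $\ell_i=O(L)$ and
$s_i=O(s+L)$. Hence
\[
m_i=O\bigl((r/\eps)\sqrt{s_i\ell_i}\bigr)=O\bigl((r/\eps)(\sqrt{sL}+L)\bigr).
\]
The time bound follows from this and Lemma~\ref{lem:white}.

Each stage has at most five exceptional events, each of probability at most
$e^{-\ell_i}\le\delta/(40i^2)$. There are four others, each of probability at most
$\delta/8$. The total is less than $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learnlower}]
Decreasing $r$ by a factor of at most $2$, we may assume it is a power of two. Put
$\Delta=8\sqrt{\ell/b}\le1/4$, and let $D$ be the largest power of two not
exceeding $(r-1)\Delta/(16\eps)$. The upper bound on $b$ gives $D\ge2(r-1)$, and
we have $bD\le r\ell/\eps^2\le2^n$. Use the first $\log_2(bD)$ variables to split
$\{0,1\}^n$ into $b$ groups of $D$ subcubes each.

Let $\alpha\in\{1/2,1/2+\Delta\}$. Each group is \emph{active} independently with
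probability $\alpha$. In each active group, one uniformly chosen subcube has
weight $1$. All other assignments have weight $1/r$. This function is specified by
a disjunction of at most $b$ conjunctions of $\log_2(bD)$ literals, so it has the
stated size.

If a fraction $\varphi$ of the groups is active, then $W$ is proportional to
$D+(r-1)\varphi$. By Hoeffding's inequality, $|\varphi-\alpha|\le\Delta/4$ except
with probability $2e^{-8\ell}\le\delta$. In that case, the counts for the two
values of $\alpha$ differ by a factor of at least
$1+(r-1)\Delta/(4D)\ge1+4\eps>(1+\eps)^2$. A counter thus determines $\alpha$ with
error probability at most $2\delta$ under each hypothesis.

The Bretagnolle--Huber inequality (see~\cite{Tsy09}) states that the two error
probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$, where
$\mathrm{KL}$ is the relative entropy between the two laws of its observations.
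Hence $\mathrm{KL}\ge\ln(1/(8\delta))\ge\ell/4$.

An evaluation has an undetermined answer only if it is in a new subcube of a group
where weight $1$ has not yet been seen. If $i<D$ subcubes of that group have been
examined, the answer is $1$ with probability $q(\alpha)=\alpha/(D-\alpha i)$. For
$\alpha\in[1/2,3/4]$ we have $1/(2D)\le q\le3/4$ and $0\le q'\le16/D$. The
relative entropy between Bernoulli variables with means $q_0$ and $q_1$ is at most
$(q_0-q_1)^2/(q_1(1-q_1))$, which here is $O(\Delta^2/D)$. By the chain rule, $Q$
evaluations give $\mathrm{KL}=O(Q\Delta^2/D)$. Therefore
$Q=\Omega(\ell D/\Delta^2)=\Omega(r\sqrt{b\ell}/\eps)$.
\end{proof}

\end{document}
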